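# On the Computational Power of Analog Systems with Colored Noise

Claude

*Autonomous unpublished manuscript*

Bounded analog systems recognize only regular languages if they are subject to analog noise that is drawn afresh at every step. We ask whether this remains true for noise with memory, such as $1/f$ noise. For stationary noise that contains a white component, however weak, we show that it does whenever the noise is mixing of all orders, with no condition on the rate of mixing. For gaussian sources it suffices that the spectrum has no singular continuous part. Some such condition is needed, since there is an ergodic gaussian source under which a noisy system recognizes an undecidable language. We also prove an upper bound that needs no mixing: a reliable system can tell apart only polynomially many inputs of each length.

## 1 Introduction

The noise in analog devices has memory. Flicker noise, whose power spectrum is roughly proportional to $1/f$, stays correlated over many decades of time (Dutta & Horn, 1981), and interference from an oscillator need not decorrelate at all. The known reductions of randomly perturbed analog systems to finite automata assume instead that the noise is generated anew at each step. We investigate here what happens without this assumption.

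Rabin (1963) showed that finite probabilistic automata with bounded error recognize only regular languages. Maass and Orponen (1998) proved the same for arbitrary analog systems with a bounded state space and piecewise equicontinuous noise, and they asked which features of the noise are responsible for this loss of power. Maass and Sontag (1999) obtained the smaller class of definite languages for neural nets with gaussian noise. The most general published result that we know is due to Ben-Hur, Roitershtein, and Siegelmann (2004), and it covers all quasi-compact systems of Markov operators. In all these articles the computation is a Markov process. Its state distributions form a totally bounded set, so that among any infinitely many input prefixes there are two with almost the same future.

Automata whose transition probabilities depend on an environment were considered by Gould and Wegman (1978), who showed that a deterministic environment can increase their power. Guan, Kubota, Kuniyoshi, and Nakajima (2024) studied the effect of correlated noise on the memory of linear networks. We are not aware of an earlier regularity theorem for noise with long-range dependence, even for a finite state space.

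In section 2 we let the noise process of Maass and Orponen be modulated by an arbitrary stationary process. Our one substantial assumption is that the modulation changes the odds of a perturbation without making an impossible perturbation possible. This holds whenever the source contains a white gaussian component, such as thermal noise.

In section 3 we show that a reliable system can use such noise only to measure and compare a bounded number of lengths. More precisely, every input is equivalent to one of the same length that consists of a bounded number of periodic pieces (theorem 1). No stationary noise of our type, for example, permits the recognition of palindromes.

In section 4 we deduce our main result: if the modulating process is mixing of all orders, only regular languages are recognized (theorem 2). Spectral lines at fixed frequencies may be added. The theorem covers $1/f$ noise and arbitrary input domains, and it contains the regularity theorem of Maass and Orponen as the case of constant modulation.

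In section 5 we show that other stationary noise does increase computational power (theorem 3). A hum of unknown frequency allows the recognition of $\{a^nba^n\}$, and a weakly mixing gaussian source can make an undecidable language recognizable. We also show that under $1/f$ noise a system can keep infinitely many prefixes apart (theorem 4). Hence theorem 2 cannot be reached through total boundedness, however the state space is enlarged.

Our proof rewrites the input instead. Deleting part of an input would shift the rest of it against the noise, so at first we allow only substitutions that preserve length. A martingale argument shows that such substitutions are available at all but boundedly many places. We then pass to lexicographically least representatives, a device familiar from the Burnside problem for semigroups (see Restivo & Reutenauer, 1984).

## 2 Preliminaries: Computational Systems and Colored Noise

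Following Maass and Orponen (1998), we consider computational systems $M=\langle\Omega,p^0,F,\Sigma,s\rangle$. Here $\Omega\subseteq\mathbf R^d$ is a bounded Borel set of states, $p^0$ is the initial state, and $F$ is a Borel set of accepting states. The transition function $s:\Omega\times\Sigma\to\Omega$ is Borel in its first argument. The input domain $\Sigma$ may be infinite. It contains a blank $\sqcup$, and $\Sigma_0=\Sigma-\{\sqcup\}$. For probability measures we write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

A *colored noise process* consists of a stationary process $\theta=(\theta_t)_{t\in\mathbf Z}$ with values in $\mathbf R^m$, called the *environment*, and stochastic kernels $Z_\alpha(p,B)$ on $\Omega$ that are jointly Borel in $\alpha\in\mathbf R^m$ and $p$. We require that for every compact $K\subseteq\mathbf R^m$ and every $\varepsilon>0$ there are a $\delta>0$ and a partition of $\Omega$ into finitely many Borel *cells* such that for all $\alpha,\alpha'\in K$,

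$$\|Z_\alpha(p,\cdot)-Z_{\alpha'}(p',\cdot)\|\le\varepsilon\quad\text{if }|\alpha-\alpha'|\le\delta\text{ and }p,p'\text{ lie in the same cell},\tag{2.1}$$

$$Z_\alpha(p,B)\le\delta\quad\text{implies}\quad Z_{\alpha'}(p,B)\le\varepsilon\quad\text{for all }p\text{ and }B.\tag{2.2}$$

Given $\theta$, the computation on input $w=a_1\cdots a_n$ is the Markov chain

$$q_0=p^0,\qquad p_t=s(q_{t-1},a_t),\qquad q_t\sim Z_{\theta_t}(p_t,\cdot).$$

Let $\operatorname{Acc}(w)=\Pr(q_n\in F)$, where the probability is taken over $\theta$ as well. The system *recognizes* $L\subseteq\Sigma_0^*$ *with reliability* $\rho>0$ if $\operatorname{Acc}(w\sqcup^k)\ge\frac12+\rho$ for some $k\ge0$ when $w\in L$, and $\operatorname{Acc}(w\sqcup^k)\le\frac12-\rho$ for all $k\ge 0$ when $w\notin L$.

If $Z_\alpha$ does not depend on $\alpha$, this is the model of Maass and Orponen. Condition 2.2 is then trivial. Condition 2.1 follows from their hypothesis, since piecewise equicontinuous densities with respect to a finite measure form a totally bounded subset of $L^1$.

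Our principal example is *additive noise* of amplitude $\eta>0$ on $\Omega=[-1,1]^d$, the state space of an analog neural net:

$$q_t=\operatorname{clip}(p_t+\eta\tanh\xi_t),\qquad \xi_t=\theta_t+\sigma\zeta_t.\tag{2.3}$$

Here $\sigma>0$, the $\zeta_t$ are standard gaussian vectors independent of each other and of $\theta$, and both $\tanh$ and the clipping to $[-1,1]$ act componentwise. The densities of $\eta\tanh(\alpha+\sigma\zeta_t)$ depend continuously on $\alpha$ in $L^1$. For $\alpha\in K$ they thus form a compact set, on which translations act equicontinuously. This gives condition 2.1, with small cubes as cells. Condition 2.2 follows from the Cauchy–Schwarz inequality, which yields

$$Z_{\alpha'}(p,B)\le e^{|\alpha-\alpha'|^2/2\sigma^2}Z_\alpha(p,B)^{1/2}.$$

Every stationary gaussian process whose spectral measure dominates that of some white noise has the form of $\xi$ in equation 2.3.

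It is convenient to follow the states $p_t$ before the noise acts on them. For $a\in\Sigma$ put

$$Q_a^\alpha(p,B)=Z_\alpha(p,\{q:s(q,a)\in B\}).$$

For $v=a_1\cdots a_n$ and $\alpha=(\alpha_1,\dots,\alpha_n)$, let $Q_v^\alpha=Q_{a_1}^{\alpha_1}\cdots Q_{a_n}^{\alpha_n}$. We write $Q_v^\theta$ if $\alpha=(\theta_1,\dots,\theta_n)$, and $Q_v^0$ if $\alpha=(0,\dots,0)$.

Condition 2.2 extends to words. For every $n$, compact $K$, and $\varepsilon>0$ there is a $\delta>0$ such that for all $v\in\Sigma^n$, all $\alpha,\alpha'\in K^n$, and all $p$ and $B$,

$$Q_v^\alpha(p,B)\le\delta\quad\text{implies}\quad Q_v^{\alpha'}(p,B)\le\varepsilon.\tag{2.4}$$

For the induction step, let $\delta_1$ and $\delta_2$ serve for lengths $1$ and $n-1$, with $\varepsilon/2$ in place of $\varepsilon$, and put $\delta=\delta_1\delta_2$. Let $B'$ be the set of states from which the last $n-1$ steps under $\alpha$ lead into $B$ with probability greater than $\delta_2$. The first step leads from $p$ into $B'$ with probability at most $\delta_1$ under $\alpha$, and hence at most $\varepsilon/2$ under $\alpha'$. From outside $B'$, the remaining steps under $\alpha'$ lead into $B$ with probability at most $\varepsilon/2$.

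Finally, given $L$, we write $y\equiv y'$ if $xyz\in L\Leftrightarrow xy'z\in L$ for all $x,z\in\Sigma_0^*$. This relation is compatible with concatenation. If it has finitely many classes, then so does the Myhill–Nerode relation, and $L$ is regular.

## 3 An Upper Bound for Systems with Arbitrary Stationary Noise

In this section the environment need not even be ergodic. We say that a word $y$ has *period* $P$ if $y_j=y_{j+P}$ whenever both letters exist.

**Theorem 1.** *Suppose that a computational system affected by a colored noise process recognizes $L\subseteq\Sigma_0^*$ with reliability $\rho>0$. Then there are a finite set $\Sigma_1\subseteq\Sigma_0$ and integers $P,h\ge1$ with the following property. For every $w\in\Sigma_0^*$ there is a word $\hat w\in\Sigma_1^*$ with $\hat w\equiv w$ and $|\hat w|=|w|$ that is a concatenation of at most $h$ words of period $P$.*

**Proof.** Put $\varepsilon=\rho/9$. Fix a compact set $K$ containing $0$ with $\Pr(\theta_0\notin K)\le\varepsilon$. Fix a partition into $c$ nonempty cells that satisfies condition 2.1 for $K$ and $\varepsilon$, and choose a point $p_C$ in each cell $C$. We repeatedly use the following consequence of condition 2.1.

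(∗) If the next noise applied to a state $p$ is $Z_\alpha$ with $\alpha\in K$, then moving $p$ within its cell changes the distribution of the rest of the computation by at most $\varepsilon$.

For a nonempty word $y$, let $\varphi_y(p)$ be the probability vector $(Q_y^\theta(p,C))_C$, which depends on $\theta$. For nonempty words of equal length, put

$$D(y,y')=\mathrm E\max_C\|\varphi_y(p_C)-\varphi_{y'}(p_C)\|.$$

**Claim 1.** If $D(y,y')\le10\varepsilon$, then $ay\equiv ay'$ for every letter $a$.

Let $x\in\Sigma_0^+$ and $z\in\Sigma^*$, and consider the inputs $xyz$ and $xy'z$. With probability at least $1-2\varepsilon$, both $\theta_{|x|}$ and $\theta_{|xy|}$ lie in $K$. Given such a $\theta$, round the states $p_{|x|}$ and $p_{|xy|}$ to the chosen points of their cells. By (∗), this changes each of the two acceptance probabilities by at most $2\varepsilon$. After the rounding, they differ by at most the maximum in the definition of $D$, evaluated at a shift of $\theta$. By stationarity,

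$$|\operatorname{Acc}(xyz)-\operatorname{Acc}(xy'z)|\le D(y,y')+6\varepsilon<2\rho.$$

Since $z$ may end in any number of blanks, the claim follows.

We next reduce the input domain. Choose a finite $\delta$-net in $K$, with $\delta$ from condition 2.1. Sort the letters into finitely many groups, so that two letters $a,a'$ of one group have $s(p^0,a)$ and $s(p^0,a')$ in the same cell, and satisfy $\|\varphi_a(p_C)-\varphi_{a'}(p_C)\|\le\varepsilon$ for all $C$ whenever $\theta_1$ is a point of the net. This distance is then at most $3\varepsilon$ for all $\theta_1\in K$, so $D(a,a')\le4\varepsilon$. By claim 1, the two letters are interchangeable after the first position. At the first position, (∗) shows that interchanging them changes the acceptance probability by at most $2\varepsilon$. Thus $a\equiv a'$. Let $\Sigma_1$ contain one letter from each group. We may assume from now on that $\Sigma_0=\Sigma_1$.

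Define the *type* of a nonempty word $v$ as the set of all pairs $(C,J)$, where $C$ is a cell and $J$ is a union of cells, such that

$$\inf_{p\in C}Q_v^0(p,\Omega-J)=0.\tag{3.1}$$

There are at most $N=2^{c2^c}$ types. Call an occurrence of a factor $v$ of length $N$ in a word $y$ *exchangeable* if $D(y,y')\le10\varepsilon$ whenever $y'$ arises from $y$ by replacing this occurrence with a word $v'\in\Sigma_0^N$ of the same type.

**Claim 2.** There is a constant $H$ such that in every $y\in\Sigma_0^+$, all but at most $H$ occurrences of factors of length $N$ are exchangeable.

Choose a compact $K'$ containing $0$ with $\Pr(\theta_0\notin K')\le\varepsilon/N$. Let $\delta_0>0$ be smaller than each of the finitely many nonzero values that the infimum in equation 3.1 takes for $v\in\Sigma_0^N$. Let $\delta_1$ be given by implication 2.4 for length $N$, the set $K'$, and the bound $\delta_0$. Put $\beta=\delta_1\varepsilon^4/c$.

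Let $|y|=n$. For given $\theta$ and a cell $C$, consider the chain with $X_0=p_C$ and $X_t\sim Q_{y_t}^{\theta_t}(X_{t-1},\cdot)$. Let $f_t(p)$ be the distribution of the cell of $X_n$ when the chain is continued from $X_t=p$. Given $\theta$, the sequence $f_t(X_t)$ is a martingale in the Euclidean unit ball of $\mathbf R^c$. Its increments are orthogonal, and their expected squared lengths add up to at most 1. Hence the quantities

$$e_i(\theta)=\sum_C\mathrm E\left[\,|f_{i+N}(X_{i+N})-f_i(X_i)|_2^2\;\middle|\;\theta,\ X_0=p_C\right],\qquad 0\le i\le n-N,$$

satisfy $\sum_ie_i(\theta)\le Nc$. Therefore $\mathrm E\,e_i\le\beta$ for all but at most $H=\lceil Nc/\beta\rceil$ indices $i$. We show that for each index with $\mathrm E\,e_i\le\beta$, the occurrence $v=y_{i+1}\cdots y_{i+N}$ is exchangeable.

Put $\alpha=(\theta_{i+1},\dots,\theta_{i+N})$. With probability at least $1-4\varepsilon$,

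$$\theta_{i+1}\in K,\qquad\theta_{i+N+1}\in K,\qquad\alpha\in(K')^N,\qquad e_i(\theta)\le\beta/\varepsilon.\tag{3.2}$$

Fix such a $\theta$, a cell $C$, and a word $v'$ of the same length and type as $v$. Let $\pi$ be the distribution of $X_i$, write $f=f_{i+N}$, and put

$$\psi(p)=\int f(q)\,Q_v^\alpha(p,dq)=f_i(p),\qquad\psi'(p)=\int f(q)\,Q_{v'}^\alpha(p,dq).$$

Because $|v'|=|v|$, the rest of the word meets the same environment after the exchange as before. Thus $\varphi_y(p_C)=\int\psi\,d\pi$ and $\varphi_{y'}(p_C)=\int\psi'\,d\pi$. By (∗), each of $f$ and $\psi'$ varies by at most $\varepsilon$ within a cell. (If $i+N=n$, then $f$ is constant on cells.)

Let $J(p)$ be the union of the cells $C'$ with $\|f(p_{C'})-\psi(p)\|\le2\varepsilon$. Then $\|f(q)-\psi(p)\|\le3\varepsilon$ for $q\in J(p)$. For $q\notin J(p)$ this distance exceeds $\varepsilon$, so that $|f(q)-\psi(p)|_2^2>\varepsilon^2/c$. Consequently,

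$$\int Q_v^\alpha(p,\Omega-J(p))\,\pi(dp)\le\frac{c\,e_i(\theta)}{\varepsilon^2}\le\delta_1\varepsilon.$$

It follows that $Q_v^\alpha(p,\Omega-J(p))\le\delta_1$ for all $p$ outside a set of $\pi$-measure at most $\varepsilon$.

Consider such a $p$, and let $C'$ be its cell. By the choice of $\delta_1$ we have $Q_v^0(p,\Omega-J(p))\le\delta_0$. By the choice of $\delta_0$, the pair $(C',J(p))$ belongs to the type of $v$, and hence to that of $v'$. Applying implication 2.4 once more, we find a point $\tilde p\in C'$ with $Q_{v'}^\alpha(\tilde p,\Omega-J(p))\le\varepsilon$. Then $\|\psi'(\tilde p)-\psi(p)\|\le4\varepsilon$, and so $\|\psi'(p)-\psi(p)\|\le5\varepsilon$.

Integration over $p$ gives $\|\varphi_y(p_C)-\varphi_{y'}(p_C)\|\le6\varepsilon$. This holds for every $C$ whenever $\theta$ satisfies conditions 3.2. Thus $D(y,y')\le10\varepsilon$, which proves claim 2.

To finish, we use a theorem of Morse and Hedlund (1938): a two-sided infinite word with at most $N$ different factors of length $N$ is periodic, with period at most $N$. Put $P=N!$. Then there is an $R\ge P$ such that every finite word $b_{-R}\cdots b_R$ over $\Sigma_0$ with at most $N$ different factors of length $N$ has $b_0=b_P$. Otherwise a limit of counterexamples would contradict their theorem.

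Now let $w=ay$, where $a$ is a letter. Order the alphabet, and let $\hat y$ be the lexicographically least word of length $|y|$ with $a\hat y\equiv w$. By claim 1, every exchangeable occurrence in $\hat y$ spells the least word of its type in $\Sigma_0^N$. So the exchangeable occurrences spell at most $N$ different words. A position $j$ with $\hat y_j\ne\hat y_{j+P}$ must therefore lie within distance $R$ of an end of $\hat y$, or of the beginning of an occurrence that is not exchangeable. By claim 2, there are at most $(H+2)(2R+1)$ such positions. Cutting $\hat w=a\hat y$ after its first letter and after each of these positions yields at most $h=(H+2)(2R+1)+2$ words of period $P$. ∎

**Corollary 1.** *In the situation of theorem 1, the words of length $n$ fall into $O(n^h)$ classes of $\equiv$. If every $u\in\Sigma_1^P$ has two different powers that are equivalent, then $L$ is regular.*

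**Proof.** The word $\hat w$ is determined by its length, its cut points, and the first $P$ letters of each piece. Under the additional hypothesis, the words of period $P$ fall into finitely many classes, and hence so do the concatenations of at most $h$ of them. ∎

**Remark.** For the marked palindromes $\{x\#x^R:x\in\{a,b\}^*\}$, the $2^n$ words in $\{a,b\}^n$ are pairwise inequivalent. So this language cannot be recognized under any colored noise process, whatever the transition function and the computation time.

## 4 Systems with Mixing Noise Recognize Only Regular Languages

Write $\theta^{[t]}$ for the shifted process $(\theta_{t+i})_{i\in\mathbf Z}$. Call a function of $\theta$ *local* if it is bounded, Borel, and depends on finitely many coordinates. A stationary process is *mixing of all orders* if for all local functions $f_0,\dots,f_k$, the correlation

$$\mathrm E\prod_{j=0}^kf_j(\theta^{[t_j]})\tag{4.1}$$

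tends to $\prod_j\mathrm Ef_j(\theta)$ as all the gaps $t_j-t_{j-1}$ tend to infinity. We call a stationary process *rigid* if there are positive integers $r_1,r_2,\dots$ such that $\theta_{r_\nu}-\theta_0\to0$ in probability. A constant process has both properties.

**Theorem 2.** *Suppose that a computational system with an arbitrary input domain, affected by a colored noise process, recognizes $L$ with reliability $\rho>0$. Assume that the environment is mixing of all orders or, more generally, that it is the sum of such a process and an independent rigid process. Then $L$ is regular.*

**Proof.** Write $\theta=\theta'+\theta''$, where $\theta'$ is mixing of all orders and $\theta''$ is rigid along $(r_\nu)$. We keep the notation of the preceding proof and again assume that $\Sigma_0=\Sigma_1$. The idea is that on an input with few periodic pieces, only the environment near the ends of the pieces matters.

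**Claim 3.** Fix local functions $f_0,\dots,f_k$ and integers $b\ge1$ and $1\le i\le k$. Let $t_0<\dots<t_k$ depend on $\nu$ in such a way that all gaps tend to infinity. Then adding $br_\nu$ to each of $t_i,\dots,t_k$ changes expression 4.1 by an amount that tends to zero.

Regard the $f_j$ as functions of the pair $(\theta',\theta'')$. Expression 4.1 is multilinear in them. By Hölder's inequality and stationarity, it is also continuous in the norm of $L^{k+1}$, uniformly in the $t_j$. We may therefore assume that $f_j=f_j'(\theta')f_j''(\theta'')$, where both factors are local and $f_j''$ is uniformly continuous. By independence, the expectation is now a product of a correlation of $\theta'$ and a correlation of $\theta''$. The first has the same limit with and without the shift. The second changes by $o(1)$, because $\theta''_{t+br_\nu}-\theta''_t\to0$ in probability, uniformly in $t$. This proves the claim.

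**Claim 4.** Every $u\in\Sigma^+$ has a nonempty power $U$ for which there are disjoint nonempty Borel sets $E_1,\dots,E_l\subseteq\Omega$, with union $E$, that have the following properties.

1. $Q_U^\alpha(p,E_i)=1$ for all $\alpha$, all $i$, and all $p\in E_i$.
2. For every $\gamma>0$ and all sufficiently large $\ell$, the following holds outside an event of probability at most $\gamma$: we have $Q_{U^\ell}^\theta(p,\Omega-E)\le\gamma$ for all $p$, and $\|Q_{U^\ell}^\theta(p,\cdot)-Q_{U^\ell}^\theta(p',\cdot)\|\le\gamma$ for all $p,p'$ in the same set $E_i$.

We use Doeblin's decomposition theorem (Yosida & Kakutani, 1941; Doob, 1953, section V.5). It applies to a kernel $Q$ for which there are a finite measure $\lambda$ and a $\kappa>0$ such that $\lambda(B)\le\kappa$ implies $Q(p,B)\le1-\kappa$ for all $p$. It yields an integer $r\ge1$, finitely many disjoint nonempty sets $E_i$ that are closed under $Q^r$, and probability measures $\mu_i$, such that $Q^{rn}(p,\bigcup_iE_i)\to1$ uniformly in $p$, and $\|Q^{rn}(p,\cdot)-\mu_i\|\to0$ uniformly in $p\in E_i$.

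By (∗), the kernel $Q_u^0$ satisfies this hypothesis with $\lambda=\sum_CQ_u^0(p_C,\cdot)$ and $\kappa=1/4$. So there is a power $U$ of $u$ for which the $E_i$ are closed under $Q_U^0$, and

$$Q_U^0(p,E)\ge\tfrac12\ \text{ for all }p,\qquad\|Q_U^0(p,\cdot)-Q_U^0(p',\cdot)\|\le\tfrac12\ \text{ for }p,p'\in E_i.\tag{4.2}$$

Property 1 follows, since by implication 2.4 the null sets of $Q_U^\alpha(p,\cdot)$ do not depend on $\alpha$.

For property 2, choose a compact $K'$ containing $0$ with $\Pr(\theta_0\notin K')\le\gamma/(2|U|)$. Let $\delta\in(0,1)$ be given by implication 2.4 for length $|U|$, the set $K'$, and the bound $1/5$. Suppose that $\alpha\in(K')^{|U|}$. Then $Q_U^\alpha(p,E)>\delta$ for all $p$, by the first of the inequalities 4.2. Moreover, $\|Q_U^\alpha(p,\cdot)-Q_U^\alpha(p',\cdot)\|\le1-\delta$ for $p,p'\in E_i$. Otherwise some set $B$ would have $Q_U^\alpha(p,B)\le\delta$ and $Q_U^\alpha(p',\Omega-B)\le\delta$, and the distance in the second inequality would be at least $3/5$.

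Let $G$ be the number of those copies of $U$ in $U^\ell$ during which the environment stays in $K'$. Since the $E_i$ are closed in every environment, both quantities in property 2 are at most $(1-\delta)^G$. Markov's inequality gives $\Pr(G<\ell/2)\le\gamma$, and claim 4 follows.

Fix such a power for each word in $\Sigma^P$, and call these finitely many powers *blocks*. Suppose that $L$ is not regular. By corollary 1, there is a block $U\in\Sigma_0^+$ with $U^\nu\not\equiv U^{\nu+r_\nu}$ for every $\nu$. By theorem 1, the context $x_\nu,z_\nu$ that separates these two words can be chosen so that each of $x_\nu$ and $z_\nu$ consists of at most $h$ words of period $P$. For a suitable number $k_\nu$ of blanks, the words

$$w_\nu=x_\nu U^\nu z_\nu\sqcup^{k_\nu}\qquad\text{and}\qquad w_\nu'=x_\nu U^{\nu+r_\nu}z_\nu\sqcup^{k_\nu}$$

then satisfy

$$|\operatorname{Acc}(w_\nu)-\operatorname{Acc}(w_\nu')|\ge2\rho.\tag{4.3}$$

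A word of period $P$ is a power of a block followed by a word of bounded length. Along a subsequence, all these blocks and short words are constant, and each exponent either is constant or tends to infinity. Along this subsequence we can write

$$w_\nu=v_0U_1^{n_1}v_1\cdots U_k^{n_k}v_k,$$

where the $v_j$ are fixed words, the $U_j$ are fixed blocks, and all $n_j$ tend to infinity. The word $w_\nu'$ arises by adding $r_\nu$ to one exponent $n_i$, where $i$ is fixed. By moving one copy of $U_1$ into $v_0$, we ensure that $v_0$ is nonempty.

Fix $0<\gamma<\rho/4k$, and choose $\ell$ so that property 2 holds for all $U_j$. For each $j$, choose one point in each of the sets that claim 4 associates with $U_j$. Let $S_j$ be a map that sends each of these sets to its chosen point, and all other states to the first chosen point.

We modify the computations on $w_\nu$ and $w_\nu'$ as follows. In the $j$th long power we keep the kernels of the first $\ell$ and the last $\ell$ copies of $U_j$, with their original values of the environment, and replace everything between them by $S_j$. By claim 4, outside an event of probability $2\gamma$ this changes the kernel of the whole power by at most $2\gamma$, uniformly in the starting state. Each of the two acceptance probabilities therefore changes by at most $4k\gamma$.

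Now sum over the finitely many possible outputs of $S_1,\dots,S_k$. This writes the modified acceptance probability of $w_\nu$ as a finite sum of expressions of the form 4.1. For $0<j<k$, the function $f_j$ is the probability, given the environment, that reading $U_j^\ell v_jU_{j+1}^\ell$ and applying $S_{j+1}$ leads from a given output of $S_j$ to a given output of $S_{j+1}$. The function $f_0$ starts instead from the initial state, and $f_k$ ends with acceptance. These functions are local and do not depend on $\nu$. The time $t_j$ marks the beginning of the corresponding piece of the input, and all gaps tend to infinity.

For $w_\nu'$ we obtain the same sum, with $|U|r_\nu$ added to $t_i,\dots,t_k$. Hence, by claim 3,

$$\limsup_\nu|\operatorname{Acc}(w_\nu)-\operatorname{Acc}(w_\nu')|\le8k\gamma<2\rho$$

along our subsequence. This contradicts inequality 4.3. ∎

**Corollary 2.** *If the environment is a stationary gaussian process whose spectral measure has no singular continuous part, then every language recognized with reliability $\rho>0$ is regular.*

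**Proof.** The environment has the same law as a sum $\theta'+\theta''$ of independent gaussian processes with absolutely continuous and with discrete spectral measure, respectively.

The covariances of $\theta'$ tend to zero by the Riemann–Lebesgue lemma. So the joint law of finitely many windows of $\theta'$ converges weakly to the product of their laws as the windows move apart. This gives the required limit of expression 4.1 for continuous local functions. Approximation in $L^{k+1}$ extends it to all local functions.

For the discrete part, $\mathrm E|\theta''_r-\theta''_0|^2=\sum_\omega2m_\omega(1-\cos r\omega)$ with summable masses $m_\omega$. By Dirichlet's theorem on simultaneous approximation, this is arbitrarily small for suitable $r\ge1$. Thus $\theta''$ is rigid. ∎

**Remark.** Under additive noise of amplitude $\eta<1$, a coordinate that is set to $\pm1$ keeps its sign, so every finite automaton can be simulated without error. For such noise and the environments of theorem 2, the recognizable languages are therefore exactly the regular ones.

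## 5 Colored Noise as a Computational Resource

In this section we use additive noise (equation 2.3) with $\sigma=1$ and an arbitrary amplitude $0<\eta<1$. The coordinates of $\xi$ are independent copies of one scalar process. We call them *channels*, and we let $\theta$ and $\xi$ refer to a single channel.

A coordinate that the transition function sets to $0$ displays $\eta\tanh\xi_t$, while coordinates set to $\pm1$ provide a reliable finite register. Hence a computational system can simulate any finite automaton that, after its $t$th input letter, also reads a finite-valued function of $\xi_t$ on each of finitely many channels. We describe our systems as such automata. They reject forever once they have read a blank.

**Theorem 3.** *Let $0<\rho<\frac12$.*

1. *For every infinite set $A$ of positive integers there is a weakly mixing gaussian environment in which some system recognizes $\{a^{4^k+1}:k\in A\}$ with reliability $\rho$. This language is not regular, and it is undecidable if $A$ is.*
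2. *Let $\theta_t=\cos(\omega t+\phi)$, where $\omega$ and $\phi$ are independent and uniform on $[0,2\pi)$. In this environment some system recognizes $\{a^nba^n:n\ge1\}$ with reliability $\rho$.*

**Proof.** For part 1, let $\theta$ be the centered gaussian process whose spectral measure is the Riesz product $\prod_{k\in A}(1+\cos4^kx)\,dx/2\pi$. This is a probability measure without atoms. Its Fourier coefficient at $n\ne0$ is $2^{-j}$ if $n$ is a signed sum of $j$ different numbers $4^k$ with $k\in A$, and is zero otherwise (Zygmund, 1959, section V.7). A gaussian process whose spectral measure has no atoms is weakly mixing (Cornfeld, Fomin, & Sinai, 1982, chapter 14).

For $n\ge1$, the correlation coefficient $r$ of $\xi_1$ and $\xi_{n+1}$ is thus $1/4$ if $n=4^k$ with $k\in A$, and at most $1/8$ otherwise. The two values have the same sign with probability $\frac12+\frac1\pi\arcsin r$. The automaton rejects inputs of length less than 2. On longer inputs it compares, on every channel, the sign at the first letter with the sign at the last letter. It accepts if the fraction of agreements exceeds $\frac12+\frac1\pi\arcsin\frac3{16}$. By Chebyshev's inequality, a fixed number of channels gives reliability $\rho$ for all input lengths.

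For part 2, we adapt the equality test with shared randomness from communication complexity (see Kushilevitz & Nisan, 1997). The automaton checks that its input has the form $a^nba^{n'}$ with $n,n'\ge1$, and it samples the noise at the first letter, at the letter $b$, and at the last letter. With $\psi=\omega(n+1)+\phi$, we have

$$\begin{aligned}\mathrm E\left[\xi_1\left(\xi_{n+1}^2-\tfrac32\right)\xi_{n+n'+1}\right]&=\tfrac12\,\mathrm E\left[\cos(\psi-\omega n)\cos(2\psi)\cos(\psi+\omega n')\right]\\&=\tfrac18\,\mathrm E\cos(\omega(n'-n)).\end{aligned}$$

This equals $1/8$ if $n=n'$, and $0$ otherwise. Replace each sample by a finite-valued step function of it that is close to it in $L^4$. By Hölder's inequality, one such function changes the expectation by less than $1/32$ for all $n$ and $n'$. The automaton averages the resulting product over sufficiently many channels and accepts if the average exceeds $1/16$. ∎

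**Remark.** Both automata read the noise through finitely many threshold tests. For small $\eta$ they can therefore be built from noisy threshold units as in section 4 of Maass and Orponen (1998), with the input delayed by a fixed number of steps to match the tests. Note also that the values $\xi_t$ in part 2 are pairwise uncorrelated. Outside the gaussian case, even a flat power spectrum does not force regularity.

**Remark.** By running $k+1$ tests of part 2 around a common center, a system recognizes those marked palindromes $x\#x^R$ in which $x$ has at most $k$ changes of letter. This language has at least $\binom{n-1}k$ inequivalent words of length $n$. So the polynomial bound of corollary 1 cannot be replaced by a polynomial of any fixed degree.

We finally show that the conclusion of theorem 2 can hold where total boundedness fails. Let

$$\theta_t=\sum_{j\ge1}j^{-3/4}\theta_t^{(j)},\tag{5.1}$$

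where the $\theta^{(j)}$ are independent centered stationary gaussian processes with covariances $\exp(-|t|/2^j)$. Such superpositions of relaxation processes are a standard model of $1/f$ noise (Dutta & Horn, 1981). This one has a spectral density, of order $1/(f\log^{3/2}(1/f))$ at small frequencies $f$, so corollary 2 applies to it.

**Theorem 4.** *In the environment 5.1 there are a system and words $x_1,x_2,\dots$ and $z_1,z_2,\dots$ such that $\operatorname{Acc}(x_jz_j)\ge2/3$ for all $j$, and $\operatorname{Acc}(x_iz_j)\le1/3$ for all $i<j$.*

**Proof.** We detect a small, slowly varying bias by waiting for a long run of equal signs, an idea of Cover (1969). Let

$$T_n=\left((0^{2^{n^3}}1)^n\,b\right)^{4^n}.$$

The automaton samples the sign of $\xi_t$ at every letter $1$, and each letter $b$ closes a group of $n$ samples. The *outcome* of $T_n$ on a channel is the common sign of the first group whose samples all agree. It is undefined if there is no such group. Finitely many states, independent of $n$, suffice to find the outcome. On input $T_{n'}\#T_n$, the automaton accepts if on each of two channels the two outcomes are defined and equal.

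Let $n$ be large and $n'\le n$. Then the input has length at most $8^n2^{n^3}$. Split the sum in equation 5.1 into a fast part ($j\le n^3-n$), a slow part ($j>n^3+5n$), and a middle part. Let $Y_n$ be the value of the slow part at time 1. We show that the outcome of each occurrence of $T_n$ is the sign of $Y_n$, with probability tending to 1.

The variance of $Y_n$ is of order $n^{-3/2}$, so $|Y_n|\ge2n^{-7/8}$ with probability tending to 1. At any sampling time, the sum of the middle and slow parts differs from $Y_n$ by a centered gaussian variable of variance at most

$$6n(n^3-n)^{-3/2}+2\cdot8^n2^{n^3}\sum_{j>n^3+5n}2^{-j}=O(n^{-7/2}).$$

This variable exceeds $n^{-7/8}$ in absolute value with probability at most $2\exp(-c_1n^{7/4})$, for a constant $c_1>0$. Hence, with probability tending to 1, the sum of the middle and slow parts has the sign of $Y_n$ and absolute value at least $n^{-7/8}$ at all $n4^n$ sampling times.

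The rest of $\xi$ consists of the white and fast parts and is independent of the other two. Its samples have a common variance between 1 and 4, and their pairwise covariances are at most $3\exp(-2^n)$. The sum of all their squared pairwise correlations therefore tends to zero. So does the relative entropy of their joint law with respect to the product of its marginals. By Pinsker's inequality we may treat them as independent, at the cost of an error $o(1)$.

Given middle and slow parts as above, each sample then independently has the sign of $Y_n$ with probability at least $\frac12+c_2n^{-7/8}$, for a constant $c_2>0$. Each group agrees with probability at least $2^{-n}$, so one of the $4^n$ groups agrees with probability tending to 1. For each group, agreement on the wrong sign is at most $\exp(-4c_2n^{1/8})$ times as likely as agreement on the right sign. This proves our assertion about the outcome.

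It follows that $\operatorname{Acc}(T_n\#T_n)\to1$. Now fix $n'$. The outcome of $T_{n'}$ depends on a fixed finite set of the $\xi_t$, and their correlations with $Y_n$ are at most $(\operatorname{Var}Y_n)^{1/2}$, which tends to zero. So this outcome is asymptotically independent of the sign of $Y_n$, which is a fair coin. With two channels we get $\limsup_n\operatorname{Acc}(T_{n'}\#T_n)\le1/4$. It remains to put $x_j=T_{n_j}\#$ and $z_j=T_{n_j}$ for a sequence $n_j$ that increases sufficiently fast. ∎

**Remark.** In any Markov system with these acceptance probabilities, the state distributions after $x_1,x_2,\dots$ would have pairwise distance at least $1/3$. So no system to which the earlier regularity theorems apply can reproduce them. By corollary 2, the system of theorem 4 does not recognize any language reliably: its acceptance probability must come arbitrarily close to $1/2$ on other inputs.

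## 6 Conclusions

We have shown that the collapse of noisy analog computation to finite automata does not depend on the independence of successive perturbations. Given a white component, mixing of all orders is enough, however slowly the correlations decay. Noise that does not mix can be exploited, but only for measuring and comparing a bounded number of lengths.

Our results have three limitations. Unlike the bound of Maass and Orponen (1998), our proof gives no bound on the number of automaton states in terms of the noise and $\rho$ alone, since its constants depend on the transition function. We do not know whether condition 2.2 can be dropped from theorem 2. Finally, gaussian environments with singular continuous spectrum occur on both sides: the mixing ones and the rigid ones fall under theorem 2, while the Riesz products of theorem 3 yield nonregular languages. We have not located the exact borderline within this class.
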